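\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}

\title{Downward Reasoning without a Common Anchor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether downward reasoning can rule out rationalizable behavior at all levels above 1 when players neither agree on level-0 play nor ignore it. In a finite two-player game, each player above level 1 has a private list of at most $m$ anchors. She assigns probability at least $p>0$ to an opponent who has a lower positive level and who, if at level 1, uses an anchor from her list. Let $k=\lfloor m/p\rfloor+1$. We show that ruling out a rationalizable action at every level above 1, whatever the lists, requires $2k$ actions for each player and $4k+2$ in total. Both bounds are sharp for every $m$ and $p$. A game attaining the second rules out the entire support of a strict correlated equilibrium. If the list is commonly known and $p=1$, the smallest square game is still $(2m+3)\times(2m+3)$, but the smallest total falls to $3m+\Theta(\sqrt{m\log m})$. With a single commonly known anchor, the smallest total is $2/p+O(1)$. The proofs relate the supports of justifying conjectures to the simplicial complex of simultaneous best replies.
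\end{abstract}

\noindent\textit{Keywords:} rationalizability, downward reasoning, cognitive hierarchy, heterogeneous anchors, best-reply sets.\\
\textit{JEL classification:} C72, D83.

\section{Introduction}

In this paper, we ask which assumptions about level 0 are needed for level-based reasoning to rule out behavior that rationalizability allows. An anchor describes level-0 play. Every rationalizable action is a level-1 choice under some anchor \citep[Proposition 2]{SZ}, so the question concerns the levels above 1.

\citet{LZb} find a $5\times4$ game with a rationalizable action that no such level chooses under any anchor, and they prove that no smaller game has this property. Their model makes two strong assumptions. First, all players reason from the same anchor and are certain of it. Second, players above level 1 assign probability zero to level 0. The first assumption conflicts with evidence that subjects hold different beliefs about level 0 \citep{BP}. The second leaves out the cognitive hierarchy model of \citet{CHC}. Neither can simply be dropped. If uncertainty about the anchor is unrestricted, or if the weight on level 0 is unrestricted as in \citet{LZa}, then every rationalizable action is possible at level 2. It is therefore unclear whether the separation is a feature of downward reasoning or of these two assumptions.

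We show that any finite bound on the uncertainty, together with any bound below one on the weight, leaves room for a separation. We also determine exactly how many actions it takes in a two-player game. Each player above level 1 may entertain up to $m$ anchors for a level-1 opponent. Different players may have unrelated lists, and each may place probability up to $1-p$ on entirely arbitrary behavior. The smallest game in which a rationalizable action is excluded at every level above 1 then has
\[
4\lfloor m/p\rfloor+6
\]
actions in total. The two departures from the benchmark thus matter only through the ratio $m/p$. The minimum is attained on an open set of games, and the excluded actions can be taken to support a strict correlated equilibrium. By contrast, a Nash equilibrium action is never excluded, since the equilibrium can serve as the anchor. As an application, we exhibit a $5\times5$ game with rationalizable actions that no level above 1 chooses in any Poisson cognitive hierarchy with mean at least $3/2$, however the types' anchors differ.

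We then ask what is gained if the list is commonly known. Suppose $p=1$. Among square games nothing is gained: $m$ commonly known anchors can account for any given rationalizable action of every $n\times n$ game exactly when $n\leq2m+2$. Among all games, the minimum total falls from $4m+6$ to $3m+\Theta(\sqrt{m\log m})$. With one anchor and small $p$, it falls from about $4/p$ to $2/p+O(1)$.

Level-based models go back to \citet{Nagel} and \citet{SW}. For classic level-$k$ reasoning, an exclusion that holds under every anchor is due to \citet{BFK}. \citet{HHK} design an experiment to detect behavior outside iterative models, and \citet{CL} compare level-$k$ play under arbitrary anchors with cursed rationalizability. \citet{Murayama} introduces uncertainty about other players' anchors and gives conditions under which an equilibrium prediction survives it. We instead vary all anchors and ask which rationalizable actions remain impossible.

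We use the complex of simultaneous best replies introduced by \citet{LZb}, who build on \citet{Weinstein}. Their lower bound lists the contractible complexes on four vertices. We replace this enumeration with inequalities that hold in every dimension: an action that can be justified only by conjectures with large support must have many neighbors in the complex and must lie in large faces. Our Lemmas~\ref{lem:support}(c) and~\ref{lem:components} extend the first part of their Lemma 2 and their Lemma 3, respectively. The other ingredients are classical: the support bound of \citet{SS}, a weighted double count of the kind used to prove the theorem of \citet{dBE}, and the probabilistic bounds for dispersers \citep{RT}.

\section{Solution concepts and the bounds}

There are two players, with finite action sets $A_1,A_2$ and payoffs $u_1,u_2$. For a conjecture $\mu\in\Delta(A_{-i})$, let $u_i(z,\mu)$ be the expected payoff of $z\in A_i$, and let $r_i(\mu)$ be the set of pure best replies. The conjecture $\mu$ \emph{justifies} each action in $r_i(\mu)$. A nonempty set $S\subseteq A_{-i}$ justifies each action in
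\[
\rho_i(S)=\bigcup_{\mu\in\Delta(S)}r_i(\mu).
\]
The rationalizable set $R_i^\infty$ is the limit of $R_i^0=A_i$ and $R_i^{n+1}=\rho_i(R_{-i}^n)$.

Throughout, $m\geq1$ is an integer, $p\in(0,1]$, and
\[
k=\lfloor m/p\rfloor+1 .
\]
Thus $k$ is the least positive integer with $m/k<p$, and $k\geq m+1$. An \emph{anchor} is a pair $\alpha=(\alpha_1,\alpha_2)$, where $\alpha_i\in\Delta(A_{-i})$ is the level-0 play that player $i$ faces. A \emph{list} is a nonempty set $M$ of at most $m$ anchors. It generates the level-1 sets
\[
E_i(M)=\bigcup_{\alpha\in M}r_i(\alpha_i).
\]

With \emph{private anchors}, each player above level 1 has her own list. With probability at least $p$, she expects either a level-1 opponent who uses a listed anchor, or an opponent whose level is at least 2 and below her own. The latter may have any list. Let $D_i^\ell$ collect the actions possible at levels $2,\dots,\ell$. Then $D_i^1=\varnothing$ and
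\[
D_i^{\ell+1}=\bigcup\Bigl\{r_i(\mu):\ \mu\bigl(D_{-i}^\ell\cup E_{-i}(M)\bigr)\geq p\text{ for some list }M\Bigr\}.
\]
These sets increase and reach a limit $D_i=D_i(m,p)$ in finitely many steps. For every list $M$ and conjecture $\mu$, the limit satisfies\footnote{Conditions of this form also define the $p$-best response sets of \citet{Tercieux}. For $p=1$, those are the sets closed under rational behavior of \citet{BW}.}
\begin{equation}\label{eq:fixed}
\mu\bigl(D_{-i}\cup E_{-i}(M)\bigr)\geq p\quad\Longrightarrow\quad r_i(\mu)\subseteq D_i .
\end{equation}
In a cognitive hierarchy with positive level frequencies $f_0,f_1,\dots$, every level above 1 assigns probability at most $f_0/(f_0+f_1)$ to level 0. Its choices therefore lie in $D_i(1,p)$ whenever $p\leq f_1/(f_0+f_1)$.

With \emph{common anchors}, one list $M$ is used at all levels, and the remaining probability goes to the listed level-0 play. Let $\rho_i^M(S)$ be the set of best replies to the conjectures
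\[
\lambda\nu+(1-\lambda)\beta,\qquad \lambda\in[p,1],\quad \nu\in\Delta(S),\quad \beta\in\co\{\alpha_i:\alpha\in M\}.
\]
Set $\tau_i^1(M)=E_i(M)$ and $\tau_i^{\ell+1}(M)=\tau_i^\ell(M)\cup\rho_i^M(\tau_{-i}^\ell(M))$, with limit $\tau_i^\infty(M)$. The actions possible above level 1 under some common list are
\[
C_i(m,p)=\bigcup_M\rho_i^M\bigl(\tau_{-i}^\infty(M)\bigr).
\]
The set $C_i(1,1)$ is the solution $\mathrm{RP}_i$ of \citet{LZb}. By \eqref{eq:fixed} and induction, $\tau_i^\ell(M)\subseteq D_i\cup E_i(M)$. Hence
\begin{equation}\label{eq:nested}
C_i(m,p)\subseteq D_i(m,p).
\end{equation}

\begin{theorem}\label{thm:private}
If $R_i^\infty\not\subseteq D_i(m,p)$ for some player $i$, then
\[
\min\{|A_1|,|A_2|\}\geq2k\quad\text{and}\quad |A_1|+|A_2|\geq4k+2 .
\]
Each bound is attained by some game. The second is attained by a symmetric $(2k+1)\times(2k+1)$ game in which all actions are rationalizable and some strict correlated equilibrium uses only actions outside $D_1(m,p)$ and $D_2(m,p)$.
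\end{theorem}

Here a correlated equilibrium is strict if each recommended action is the unique best reply to the conjecture that the recommendation induces.

For common anchors, let $N(m,p)$ be the least value of $|A_1|+|A_2|$ among games with $R_i^\infty\not\subseteq C_i(m,p)$ for some $i$. \citet[Theorem 1]{LZb} prove that $N(1,1)=9$ and that, when $m=p=1$, each player needs at least four actions.

\begin{theorem}\label{thm:common}
\leavevmode
\begin{enumerate}
\item[(a)] If $R_1^\infty\not\subseteq C_1(m,1)$, then $|A_1|\geq2m+2$ and $\max\{|A_1|,|A_2|\}\geq2m+3$. An $n\times n$ game with this property exists if and only if $n\geq2m+3$.
\item[(b)] As $m\to\infty$, $N(m,1)=3m+\Theta(\sqrt{m\log m})$.
\item[(c)] For all $m$ and $p$, $2k+1\leq N(m,p)\leq4k+2$. If $m=1$, then also $N(1,p)\leq2k+8$.
\end{enumerate}
\end{theorem}

For general $m>1$ and $p<1$, part (c) determines $N(m,p)$ only within a factor of two. Section~\ref{sec:games} constructs the games, and Section~\ref{sec:lower} proves the lower bounds.

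\section{Games that attain the bounds}\label{sec:games}

Each game below gives each player a set of distinguished actions, called \emph{markers}. A conjecture is \emph{spread} if it assigns probability less than $p$ to every set of actions that contains at most $m$ of the opponent's markers. The spread conjectures form a relatively open subset of the simplex.

\begin{lemma}\label{lem:spread}
Suppose that, for both players, no conjecture justifies two markers and every conjecture that justifies a marker is spread. Then $D_i(m,p)$ contains no marker.
\end{lemma}

\begin{proof}
Each $E_i(M)$ contains at most $m$ markers. If $D_{-i}^\ell$ contains none, then a conjecture assigning probability at least $p$ to $D_{-i}^\ell\cup E_{-i}(M)$ is not spread, so $D_i^{\ell+1}$ contains none. The claim follows by induction.
\end{proof}

To illustrate, let $m=1$ and $p=3/5$. Consider the symmetric game with markers $w_1,w_2$ in which the row player's payoffs are
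\[
\begin{array}{c@{\quad}rrrrr}
\toprule
 &x_1&x_2&h&w_1&w_2\\
\midrule
x_1&0&0&0&13&-13\\
x_2&0&0&0&-13&13\\
h&2&2&2&2&2\\
w_1&-1&-1&-1&8&-6\\
w_2&-1&-1&-1&-6&8\\
\bottomrule
\end{array}
\]
Put $d=\mu(w_1)-\mu(w_2)$ and $\sigma=\mu(\{x_1,x_2,h\})$. The markers yield $1-2\sigma\pm7d$. Their average is below the payoff of $h$, so they are never optimal together. If $w_1$ is optimal, comparison with $h$ and $x_1$ gives $7d\geq1+2\sigma$ and $6d\leq1-2\sigma$. Hence $\sigma\leq1/26$ and
\[
\mu(w_1)>\mu(w_2)=\frac{1-\sigma-d}{2}\geq\frac{5-4\sigma}{12}\geq\frac{21}{52}>\frac25 .
\]
So $\mu$ is spread. The case of $w_2$ is symmetric, and Lemma~\ref{lem:spread} excludes both markers. Yet they are unique best replies at $\sigma=0$ and $d=\pm2/13$, and the other actions are best replies to pure actions. All five actions are therefore rationalizable. A Poisson hierarchy with mean at least $3/2$ has $f_1/(f_0+f_1)\geq3/5$, which gives the application in the introduction.

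\subsection{Adding markers to a game}

Let $P_i(z)$ be the polytope of conjectures that justify $z$. Call a conjecture $v$ a \emph{corner} if it is the only conjecture $\mu$ with $\supp\mu\subseteq\supp v$ and $r_i(\mu)\supseteq r_i(v)$. The positive coordinates of a vertex $v$ of $P_i(z)$ are uniquely determined by their sum and by the indifferences between $z$ and the other actions in $r_i(v)$. Therefore
\begin{equation}\label{eq:vertex}
\text{every vertex $v$ of $P_i(z)$ is a corner and satisfies }|\supp v|\leq|r_i(v)|.
\end{equation}
The next lemma places markers at corners. It does not involve the opponent's payoffs. We can thus name all actions in advance and apply it to each player separately.

\begin{lemma}\label{lem:markers}
Fix $A_{-i}$ with $|A_{-i}|\geq2$. Suppose each action in player $i$'s action set $X$ is the unique best reply to some conjecture. Let $v_1,\dots,v_q$ be distinct corners with disjoint relatively open neighborhoods $U_1,\dots,U_q$. One can find $\eta>0$ and add actions $w_1,\dots,w_q$ so that each action in $X$ remains the unique best reply to some conjecture, $w_j$ is the unique best reply to $v_j$, and $w_j$ falls short of the best payoff by more than $\eta$ outside $U_j$.
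\end{lemma}

\begin{proof}
Each $x\in X$ is the unique best reply on a nonempty relatively open set. After shrinking the neighborhoods, we may assume that this set has a point outside all of them. Let $\xi_j$ be the uniform mixture of the best replies in $X$ to $v_j$, and put
\[
\varphi_j(\mu)=\max_{x\in X}u_i(x,\mu)-u_i(\xi_j,\mu)+\mu(A_{-i}\setminus\supp v_j).
\]
This function is continuous and nonnegative. Since $v_j$ is a corner, it vanishes only at $v_j$. By compactness, there is $\eta>0$ such that $\varphi_j>2\eta$ outside $U_j$ for every $j$. Define $w_j$ by the affine function
\[
u_i(w_j,\mu)=u_i(\xi_j,\mu)-\mu(A_{-i}\setminus\supp v_j)+\eta
=\max_{x\in X}u_i(x,\mu)-\varphi_j(\mu)+\eta .
\]
The three claims follow from the last expression.
\end{proof}

No conjecture justifies two of the added actions. If both players' payoffs are built in this way, every action is a best reply to some conjecture, so all actions are rationalizable.

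We will repeatedly start from the following payoffs. Given $g\geq2$ opponent actions $b_1,\dots,b_g$ and $0<\varepsilon<1/(g-1)$, the \emph{block on} $b_1,\dots,b_g$ consists of actions $x_1,\dots,x_g,h$ with
\[
u_i(x_j,\mu)=g\mu(b_j)-\sum_{l=1}^g\mu(b_l)\quad\text{and}\quad u_i(h,\mu)=\varepsilon .
\]
Action $x_j$ is the unique best reply to $b_j$, and $h$ is the unique best reply to the uniform mixture of $b_1,\dots,b_g$. Define conjectures $v_1,\dots,v_g$, each with support $\{b_1,\dots,b_g\}$, by
\begin{equation}\label{eq:corners}
v_j(b_l)=\frac{1+\varepsilon}{g}-\varepsilon\,\mathbf 1\{l=j\}.
\end{equation}
The best replies to $v_j$ are $h$ and the actions $x_l$ with $l\neq j$. On $\Delta(\{b_1,\dots,b_g\})$, indifference among these actions determines $v_j$. So each $v_j$ is a corner.

\subsection{A game with \texorpdfstring{$4k+2$}{4k+2} actions}

\begin{proposition}\label{prop:square}
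There is a symmetric $(2k+1)\times(2k+1)$ game with the properties stated in Theorem~\ref{thm:private}.
\end{proposition}

\begin{proof}
Each player has actions $x_1,\dots,x_k,h$ and markers $w_1,\dots,w_k$. Give each player the block on the opponent's markers, with $\varepsilon$ so small that $m(1+\varepsilon)/k<p$. The corners in \eqref{eq:corners} are then spread. Use Lemma~\ref{lem:markers}, in the same way for both players, to add $w_j$ at $v_j$ with a neighborhood consisting of spread conjectures. All actions are rationalizable, and Lemma~\ref{lem:spread} excludes all markers.

Define $\pi(w_j,w_l)=v_j(w_l)/k$. By \eqref{eq:corners}, this is a symmetric probability distribution. A player who is recommended $w_j$ has conjecture $v_j$, to which $w_j$ is the unique best reply. Thus $\pi$ is a strict correlated equilibrium.
\end{proof}

The exclusion is robust in two further ways. First, by Lemma~\ref{lem:markers}, the argument is unchanged if players at all positive levels may choose $\eta$-best replies. The exclusion therefore survives any change of payoffs by at most $\eta/2$. Unique best replies survive small changes as well, so rationalizability of all actions and strictness of $\pi$ hold throughout a neighborhood of the game.

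Second, the matrix in \eqref{eq:corners} has eigenvalues $1$ and $-\varepsilon$, so the $v_j$ are linearly independent. If the $U_j$ are small enough, the convex hull of any $m$ conjectures meets at most $m$ of them. The exclusion then persists when a level-1 opponent may use any mixture of the listed anchors. This accommodates level-0 play given by a mixture of $m$ features with unknown weights, in the spirit of \citet{WLB}.

\begin{proposition}\label{prop:thin}
There is a game with $|A_1|=2k$ and $R_1^\infty\not\subseteq D_1(m,p)$.
\end{proposition}

\begin{proof}
Player 1 has actions $x_1,\dots,x_k$ and markers $W=\{w_1,\dots,w_k\}$. Start player 2 with the block on $W$, with $\varepsilon$ as above. Call a corner of player 2 \emph{good} if it is spread and has support $W$. We begin with $k$ good corners. Apply Lemma~\ref{lem:markers} at one of them. Choose a neighborhood that avoids the others and whose conjectures are spread and positive on $W$. The others remain corners. The region of the new action meets $\Delta(W)$ in a polytope of dimension $k-1\geq1$. Its vertices, of which there are at least two, are good corners by \eqref{eq:vertex}. Repeating this step yields $k^2$ good corners. The actions added so far do not count as markers. Now add player 2's markers $b_{jl}$, $1\leq j,l\leq k$, at these corners, with neighborhoods of spread conjectures.

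For player 1, put $u_1(x_l,\mu)=\sum_j\mu(b_{jl})$, so that $x_l$ is the unique best reply to $b_{1l}$. For each $j$, the uniform distribution on $\{b_{j1},\dots,b_{jk}\}$ is a corner, and it is spread because $m/k<p$. Add $w_j$ there with a neighborhood of spread conjectures, and apply Lemma~\ref{lem:spread}.
\end{proof}

\subsection{Smaller games with common anchors}

With a common list, the opponent's markers need not be excluded. It is enough that no single list produces too many of them.

\begin{proposition}\label{prop:common}
We have $N(m,1)\leq3m+O(\sqrt{m\log m})$. If $m=1$, then $N(1,p)\leq2k+8$.
\end{proposition}

\begin{proof}
First let $p=1$ and let $m$ be large. Put $q=\lceil\sqrt{m/\log m}\,\rceil$, and let $t$ be the least integer with $tq\geq m+4q\log m$. Set $g=tq$ and $e=g-m$. Both $t$ and $e$ are $\Theta(\sqrt{m\log m})$, and $g\leq2m$. Player 1 has markers $w_1,\dots,w_g$, divided into $t$ classes of size $q$. Player 2 has markers $b_1,\dots,b_g$.

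Draw sets $V_1,\dots,V_g$ independently, each by taking one uniformly random element from every class. A given $V_j$ avoids a given set of $e$ markers with probability at most $\exp(-e/q)\leq m^{-4}$. The probability that some $e$ of the $V_j$ avoid a common set of $e$ markers is therefore at most $g^{2e}m^{-4e}$. The probability that two of the $V_j$ coincide is at most $g^2q^{-t}$. Both bounds tend to zero. We can thus fix distinct $V_1,\dots,V_g$ such that any set of at most $m$ markers contains fewer than $e$ of them.

Give player 2 actions $y_1,\dots,y_t$, where $y_l$ pays 1 against the $l$th class and 0 otherwise. The uniform distribution on $V_j$ is a corner. Add $b_j$ there, so that every conjecture justifying $b_j$ is positive on $V_j$. Give player 1 the block on $b_1,\dots,b_g$ and add $w_j$ at $v_j$, so that every conjecture justifying $w_j$ is positive on all of $b_1,\dots,b_g$.

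For any list $M$, consider
\[
T_1=\{x_1,\dots,x_g,h\}\cup E_1(M),\qquad
T_2=\{y_1,\dots,y_t\}\cup E_2(M)\cup\{b_j:V_j\subseteq E_1(M)\}.
\]
Then $\rho_2(T_1)\subseteq T_2$. The set $T_2$ has at most $m+e-1<g$ markers, so $\rho_1(T_2)$ contains no marker and lies in $T_1$. Hence $\tau_i^\infty(M)\subseteq T_i$, and $C_1(m,1)$ contains no marker. The game has $3g+t+1=3m+3e+t+1$ actions, all rationalizable.

Now let $m=1$. If $k=2$, Proposition~\ref{prop:square} and \eqref{eq:nested} suffice, so assume $k\geq3$. Give player 1 the block on player 2's markers $b_1,\dots,b_k$, with $(1+\varepsilon)/k<p$. Add only three markers $w_1,w_2,w_3$, at $v_1,v_2,v_3$, with neighborhoods of spread conjectures. Give player 2 actions $y_0,\dots,y_3$ with
\[
u_2(y_0,\mu)=0\quad\text{and}\quad u_2(y_l,\mu)=\mu(w_l)-\sum_{j=1}^kj^{\,l}\mu(x_j)\qquad(l=1,2,3).
\]
These are the unique best replies to $x_1,w_1,w_2,w_3$, respectively. The conjecture proportional to $(1,j,j^2,j^3)$ on $(x_j,w_1,w_2,w_3)$ is a corner at which all four tie. Add $b_j$ there. Choose the neighborhoods so small that their conjectures are positive on $w_1,w_2,w_3$ and, for each pair $l\neq l'$, the ratio $\mu(w_l)/\mu(w_{l'})$ has disjoint ranges on different neighborhoods.

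Fix an anchor $\alpha$. The set $r_1(\alpha_1)$ omits two markers $w,w'$. Put $T_1=A_1\setminus\{w,w'\}$. All mixtures of $\alpha_2$ with elements of $\Delta(T_1)$ that are positive on $w$ and $w'$ have the same ratio $\mu(w)/\mu(w')$. The set $T_2$ of best replies to mixtures of $\alpha_2$ with elements of $\Delta(T_1)$ therefore contains at most one marker. A conjecture assigning probability at least $p$ to $T_2$ is not spread and justifies no marker of player 1. By induction, $\tau_i^\infty(\{\alpha\})\subseteq T_i$, and $C_1(1,p)$ contains no marker. Each player has $k+4$ actions, all rationalizable.
\end{proof}

\section{Why fewer actions are not enough}\label{sec:lower}

As in \citet{LZb}, it suffices to treat games in which all actions are rationalizable. Deleting the other actions leaves the best replies to conjectures on $R_{-i}^\infty$ unchanged. The sets $C_i$ and $D_i$ of the reduced game are therefore contained in those of the original game, and an excluded rationalizable action stays excluded. From now on, every action is justified by some conjecture.

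\subsection{Supports, faces, and neighbors}

A \emph{face} is a set of actions of one player that are all justified by the same conjecture. The faces form that player's best-reply complex. An \emph{edge} is a face with two elements, which are then \emph{adjacent}, or \emph{neighbors}. A set containing no edge is \emph{independent}. Let $s(z)$ be the smallest size of a set that justifies $z$.

\begin{lemma}\label{lem:support}
Let $|A_i|\geq2$ and $z\in A_i$.
\begin{enumerate}
\item[(a)] Every face containing $z$ lies in a face with at least $s(z)$ elements.
\item[(b)] Let $X\subseteq A_i$ be nonempty. If $z$ does at least as well as all of $X$ against some conjecture, then it does so against a conjecture whose support has at most $|X|$ elements.
\item[(c)] Action $z$ has at least $s(z)$ neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The conjectures justifying the whole face form a nonempty set obtained by making some inequalities of $P_i(z)$ tight. They therefore include a vertex $v$ of $P_i(z)$. By \eqref{eq:vertex}, $|r_i(v)|\geq|\supp v|\geq s(z)$.

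(b) For nonempty $S\subseteq A_{-i}$, consider the linear program
\begin{equation}\label{eq:lp}
\max\ \theta\quad\text{subject to}\quad\mu\in\Delta(S)\ \text{ and }\ (\forall x\in X)\ \ \theta\leq u_i(z,\mu)-u_i(x,\mu).
\end{equation}
It has an optimal vertex $(v,\theta)$. The tight payoff constraints and the adding-up constraint uniquely determine $\theta$ and the positive coordinates of $v$. So at least $|\supp v|$ of the $|X|$ payoff constraints are tight. Take $S=A_{-i}$, for which the optimal value is nonnegative.

(c) Let $X$ be the set of neighbors of $z$. For any other action $a\neq z$, the inequality $u_i(z,\mu)\geq u_i(a,\mu)$ is never tight on the nonempty polytope $P_i(z)$. All these inequalities can thus be dropped. Hence $P_i(z)$ is exactly the set of conjectures against which $z$ does at least as well as all of $X$. If $X$ were empty, $P_i(z)$ would be the whole simplex and every other action would be a neighbor. So $X$ is nonempty, and (b) gives $s(z)\leq|X|$.
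\end{proof}

The next lemma applies these ideas to a set of actions. Components refer to the graph formed by the edges within that set.

\begin{lemma}\label{lem:components}
Let $Z\subseteq A_i$ be nonempty, with $s(z)\geq k$ for all $z\in Z$, and let $X=A_i\setminus Z$. Then $|X|\geq k$. If $|X|=k$, one can assign distinct $k$-element subsets of $A_{-i}$ to the components of $Z$, so that each subset justifies some action in its component.
\end{lemma}

\begin{proof}
Since $k\geq2$, best replies to pure actions belong to $X$, so $X\neq\varnothing$. For $z\in Z$, let $Q(z)\supseteq P_i(z)$ be the convex set of conjectures against which $z$ does at least as well as all of $X$. Each conjecture in $Q(z)$ justifies some action of $Z$, so its support has at least $k$ elements. Lemma~\ref{lem:support}(b) gives $|X|\geq k$.

The connected set $Q(z)$ is covered by the closed sets $P_i(z')$ with $z'\in Z$, and those belonging to different components are disjoint. Hence $Q(z)$ is covered by the regions of the component of $z$. In particular, $Q(z)$ and $Q(z')$ are disjoint if $z$ and $z'$ lie in different components.

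Now let $|X|=k$. Choose one action $z$ in each component. By Lemma~\ref{lem:support}(b), $Q(z)$ meets $\Delta(S)$ for some $S$ with $|S|=k$. This set justifies an action in the component, and we assign it to the component. Let $(v,\theta)$ be an optimal vertex of \eqref{eq:lp} for this $S$. Then $v\in Q(z)$, so $\supp v=S$ and all $k$ payoff constraints are tight. As these equations determine $(v,\theta)$, the conjecture $v$ is the only point of $\Delta(S)$ at which all actions of $X$ have the same payoff. This description does not involve $z$. If the same $S$ were assigned to two components, with chosen actions $z$ and $z'$, then $v$ would lie in both $Q(z)$ and $Q(z')$, which is impossible.
\end{proof}

Call a set \emph{coverable} if it lies in a union of $m$ faces. Equivalently, it lies in $E_i(M)$ for some list $M$. A set with at most $m$ elements is coverable, and so is a set with $m+1$ elements that contains an edge.

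\subsection{The lower bounds in Theorem~\ref{thm:private}}

\begin{proof}
We first reduce to $p=1$ by showing that
\[
D_i(k-1,1)\subseteq D_i(m,p).
\]
Suppose $\mu$ is supported on the union of $D_{-i}(m,p)$ and $k-1$ faces. Assign each action in its support outside $D_{-i}(m,p)$ to one of these faces that contains it. The $m$ heaviest faces receive at least a fraction $m/(k-1)\geq p$ of the probability outside $D_{-i}(m,p)$. Together with $D_{-i}(m,p)$, they have probability at least $p$. So $r_i(\mu)\subseteq D_i(m,p)$ by \eqref{eq:fixed}, and the inclusion follows by induction on levels. We may therefore assume $p=1$ and $m=k-1$.

Let $Z_i=A_i\setminus D_i$. By \eqref{eq:fixed},
\begin{equation}\label{eq:hidden}
\text{if $S$ justifies an action of $Z_i$, then $S\cap Z_{-i}$ is not coverable.}
\end{equation}
One of $Z_1,Z_2$ is nonempty by assumption. Applying \eqref{eq:hidden} to each player in turn shows that both have at least $k$ elements, and that $s(z)\geq k$ for all their members. Lemma~\ref{lem:components} gives $|D_i|\geq k$. Thus $|A_i|\geq2k$ for both players.

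Suppose the total is at most $4k+1$. After relabeling, $|A_1|=2k$ and $|A_2|\leq2k+1$. Then $|Z_1|=|D_1|=k$. By \eqref{eq:hidden}, $Z_1$ is independent, and it is contained in every set that justifies an action of $Z_2$.

Lemma~\ref{lem:components}, applied to $Z_1$, gives $k\geq2$ distinct $k$-element sets, each justifying an action of $Z_1$. By \eqref{eq:hidden}, they are independent subsets of $Z_2$. This forces $|Z_2|=k+1$ and $|D_2|=k$. Any two of these sets cover $Z_2$ and have a common element. That element has no neighbor in $Z_2$, so $Z_2$ has at least two components. Lemma~\ref{lem:components}, now applied to $Z_2$, gives two distinct $k$-element sets that justify actions of $Z_2$. Both must equal $Z_1$, a contradiction.

Propositions~\ref{prop:square} and~\ref{prop:thin} complete the proof of Theorem~\ref{thm:private}.
\end{proof}

\subsection{A restriction with \texorpdfstring{$2m+2$}{2m+2} actions}

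With common anchors, the opponent may have no excluded action at all, so \eqref{eq:hidden} is unavailable. In this subsection, let $p=1$, so that $k=m+1$ and $\rho_i^M=\rho_i$, and assume $C_1(m,1)\neq A_1$.

The two components of an anchor can be chosen separately. Any two coverable sets, one for each player, therefore lie in the level-1 sets of a single list. Moreover,
\begin{equation}\label{eq:proper}
\tau_i^\infty(M)\neq A_i\quad\text{for both players and every list }M.
\end{equation}
Indeed, $\tau_1^\infty(M)=A_1$ implies $\tau_2^\infty(M)\supseteq\rho_2(A_1)=A_2$, which in turn implies $C_1(m,1)\supseteq\rho_1(A_2)=A_1$. Define
\[
Z=\{z\in A_1:s(z)\geq k\}.
\]
An action outside $Z$ is justified by a coverable set. So $Z$ contains every excluded action, and \eqref{eq:proper} implies that
\begin{equation}\label{eq:cover}
\text{$A_1$ is not coverable, and $a\in Z$ whenever $A_1\setminus\{a\}$ is coverable.}
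\end{equation}

\begin{lemma}\label{lem:structure}
If $m\geq2$ and $|A_1|=2k$, then $Z$ is an independent set with $k$ elements.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:components} gives $|Z|\leq k$. We distinguish two cases.

\medskip\noindent\emph{Case 1: some face $F$ of player 1 has $k+1$ elements.}
Its complement $Y$ has $m$ elements. If $Y$ contained an edge, then $F$, that edge, and $m-2$ singletons would cover $A_1$. So $Y$ is independent. Using $F$ and $m-1$ singletons in \eqref{eq:cover} shows that $Y\subseteq Z$. Hence $|Z\cap F|\leq1$.

If the conclusion fails, then $Z\cap F$ is empty or its element has a neighbor in $Y$. In either case, Lemma~\ref{lem:support}(a) gives a face $G$ with at least $k$ elements that contains $Z\cap F$ and some $y\in Y$. Since $G\setminus\{y\}\subseteq F$, the set $F\setminus G$ has at most two elements, none in $Z$. Take another action $y'\in Y$. It has at least $k$ neighbors, all in $F$, so it is adjacent to all but at most one element of $F$. Thus $G$, a suitable edge at $y'$, and $m-2$ singletons cover $A_1$, except possibly for one action outside $Z$. This contradicts \eqref{eq:cover}.

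\medskip\noindent\emph{Case 2: every face of player 1 has at most $k$ elements.}
We use the following observation.
\begin{itemize}
\item[$(*)$] If a $k$-element face and an edge are disjoint, then the other $k-2$ actions form an independent subset of $Z$.
\end{itemize}
Indeed, the face, the edge, and $k-3$ singletons cover everything except any chosen one of these actions. An edge among them would make $A_1$ coverable. Both parts of $(*)$ thus follow from \eqref{eq:cover}.

Fix any $z\in Z$. Lemma~\ref{lem:support}(a) gives $s(z)=k$. Choose a $k$-element set $S$ justifying $z$, and put $\Pi=P_1(z)\cap\Delta(S)$. This polytope lies in the relative interior of $\Delta(S)$. At each of its vertices, at least $k-1$ other actions tie with $z$, and by the assumption of this case exactly $k-1$ do. Hence $\Pi$ is a simple polytope of dimension $k-1\geq2$. Its facets correspond one-to-one to the other actions that tie with $z$ somewhere on $\Pi$.

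We claim that $\Pi$ is a simplex. Otherwise, one of its two-dimensional polytopal faces is a polygon with $q\geq4$ sides.\footnote{In a simple $d$-polytope, any two edges at a vertex lie in a two-dimensional polytopal face. If all these are triangles, the neighbors of each vertex are pairwise adjacent. The graph of the polytope is connected and $d$-regular, so it then has $d+1$ vertices.} Let $B$ be the set of $k-2$ actions that are optimal throughout the polygon; it contains $z$. Let $c_1,\dots,c_q$ be the additional actions that are optimal on its sides, in cyclic order. Every set $B\cup\{c_j,c_{j+1}\}$ is a $k$-element face.

If $q\geq5$, each action outside $B$ is missed by some four consecutive $c_j$. By $(*)$, all $k+2$ actions outside $B$ then belong to $Z$, which is impossible. So $q=4$. Put $T=B\cup\{c_1,\dots,c_4\}$. By $(*)$, $A_1\setminus T$ is an independent subset of $Z$ with $k-2\geq1$ elements. In particular, $|Z\cap T|\leq2$. By Lemma~\ref{lem:support}(a), an action outside $T$ lies in a $k$-element face $G$. The other elements of $G$ are in $T$, so $T\setminus G$ has three elements. Every pair in $T$ is an edge, except possibly $\{c_1,c_3\}$ and $\{c_2,c_4\}$. If $T\setminus G$ contains neither pair, then $(*)$ puts all three of its elements in $Z$. If it contains one of the pairs, its third element is adjacent to both members of the pair. Then $(*)$ puts both members in $Z$, in addition to $z$. Either way $|Z\cap T|\geq3$, a contradiction.

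So $\Pi$ is a simplex. Let $H$ be the set of $k$ actions that define its facets. For each $x\in H$, the set $G_x=\{z\}\cup(H\setminus\{x\})$ is a $k$-element face. The set $Y=A_1\setminus(H\cup\{z\})$ has $m$ elements. It is independent, since otherwise $(*)$, applied to each $G_x$, would give $H\cup\{z\}\subseteq Z$.

Suppose no action of $Y$ has a neighbor in $H$. Then each has $z$ as its only neighbor, and by Lemma~\ref{lem:support}(c) each is a best reply to a pure action. One coverable set therefore justifies all of $Y$. Since two faces cover $H\cup\{z\}$, this contradicts \eqref{eq:proper}. So some $y\in Y$ is adjacent to some $x\in H$. Applying $(*)$ to $G_x$ and $\{x,y\}$ gives $Y\setminus\{y\}\subseteq Z$. Take $y'\in Y\setminus\{y\}$. It has at least $k$ neighbors, hence one in $H$, and the same argument gives $y\in Z$.

It follows that $Z=Y\cup\{z\}$ has $k$ elements and that $Z\setminus\{z\}$ is independent. Since $z\in Z$ was arbitrary and $k\geq3$, the whole of $Z$ is independent.
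\end{proof}

\subsection{The lower bounds in Theorem~\ref{thm:common}}

\begin{proof}
(a) Duplicating an action does not change which actions are rationalizable or excluded. Existence for $n\geq2m+3$ thus follows from Proposition~\ref{prop:square} and \eqref{eq:nested}. For $m=1$, the lower bounds follow from the theorem of \citet{LZb} stated in Section 2. Let $m\geq2$.

If $|A_1|<2k$, duplicate an excluded action until $|A_1|=2k$. Its copies are adjacent members of $Z$, contrary to Lemma~\ref{lem:structure}. So $|A_1|\geq2k=2m+2$.

It remains to rule out $|A_1|=2k$ with $|A_2|\leq2k$. By Lemma~\ref{lem:structure}, $Z=\{w_1,\dots,w_k\}$ is independent and $X=A_1\setminus Z$ has $k$ elements. By Lemma~\ref{lem:support}, each $w_j$ is adjacent to all of $X$ and lies in a face that omits at most one element of $X$. Since $m\geq2$, each set $A_1\setminus\{w_j\}$ is therefore coverable, with one face for each remaining member of $Z$.

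Lemma~\ref{lem:components} gives distinct $k$-element sets $S_1,\dots,S_k\subseteq A_2$ such that $S_j$ justifies $w_j$. By \eqref{eq:proper}, $S_j$ is not coverable, so it is independent. Moreover, no $b\in S_j$ is justified by $A_1\setminus\{w_j\}$. Otherwise, a list covering $A_1\setminus\{w_j\}$ and $S_j\setminus\{b\}$ would produce $b$ at level 2 and $w_j$ at level 3, contrary to \eqref{eq:proper}.

Let $d(b)$ be the number of indices $j$ with $b\in S_j$. Every conjecture justifying $b$ is positive on the corresponding $w_j$. By Lemma~\ref{lem:support}(c), $b$ has at least $d(b)$ neighbors. Also, a best reply to an action of $X$ lies in no $S_j$. The sets $S_j$ thus occupy at most $2k-1$ actions, and any two of them intersect. If $b\in S_1\cap S_j$, its neighbors lie outside $S_1\cup S_j$, so
\[
d(b)\leq2k-|S_1\cup S_j|=|S_1\cap S_j| .
\]
Now count the elements of $S_1$ with weights:
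\[
k=|S_1|=\sum_{j=1}^k\ \sum_{b\in S_1\cap S_j}\frac1{d(b)} .
\]
Each inner sum is at least one, so each equals one. For $j=1$, the inner sum has $k$ terms, each at least $1/k$. Hence $d(b)=k$ for all $b\in S_1$. All the sets $S_j$ then coincide, a contradiction.

\medskip
(b) Let player 1 have an excluded action, and write $|A_1|=2m+e_1$ and $|A_2|=m+e_2$. Part (a) and \eqref{eq:proper} show that $e_1,e_2\geq1$. We prove that $e_1+e_2\geq\frac15\sqrt{m\log m}$ for large $m$. Together with Proposition~\ref{prop:common}, this gives the claim. We may assume that $e_2\leq\frac15\sqrt{m\log m}\leq m/8$.

By Lemma~\ref{lem:support}(a), player 1 has a face $F$ with $m+1$ elements. Its complement $Y$ has $m+e_1-1\geq m$ elements. Since $A_2$ is not coverable, every face of player 2 has at most $e_2$ elements. By Lemma~\ref{lem:support}(a) again, each $b\in A_2$ is justified by a set $V_b$ with $|V_b|\leq e_2$.

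For every $B\subseteq A_2$ with $|B|=e_2$, the union $V(B)=\bigcup_{b\in B}V_b$ misses fewer than $e_1$ elements of $Y$. Otherwise, $F$ and $m-1$ singletons would cover $V(B)$. As $A_2\setminus B$ is coverable too, this would contradict \eqref{eq:proper}.

The sizes of the sets $V_b$ sum to at most $2me_2$. So at least $m/2$ elements of $Y$ belong to at most $4e_2$ of these sets. Draw $B$ uniformly at random, one element at a time. More than $m$ actions are available at each draw. Each of these elements of $Y$ is therefore missed by $V(B)$ with probability at least
\[
\Bigl(1-\frac{4e_2}{m}\Bigr)^{e_2}\geq\exp\Bigl(-\frac{8e_2^2}{m}\Bigr)\geq m^{-1/3}.
\]
Taking expectations gives $e_1>m^{2/3}/2$, which exceeds $\frac15\sqrt{m\log m}$ for large $m$.

\medskip
(c) Let $p$ be arbitrary. Suppose $z\in A_1$ is justified by a conjecture $\mu$ whose support has at most $k-1$ elements. Its $m$ most likely actions, or its whole support if that is smaller, have probability $\lambda\geq m/(k-1)\geq p$. Write $\mu=\lambda\nu+(1-\lambda)\beta$, where $\nu$ is the conditional distribution on these actions and $\beta\in\Delta(A_2)$. Choose at most $m$ anchors whose first components all equal $\beta$ and whose second components justify these actions. Under this list, $z$ is possible at level 2.

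An action outside $C_1(m,p)$ therefore has $s(z)\geq k$. This gives $|A_2|\geq k$ and, by Lemma~\ref{lem:support}(c), $|A_1|\geq k+1$. The upper bounds follow from \eqref{eq:nested} and Propositions~\ref{prop:square} and~\ref{prop:common}.
\end{proof}

\end{document}
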